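\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ep}{\epsilon}
\newcommand{\dt}{\Delta t}
\newcommand{\Aep}{A^{\epsilon}}
\newcommand{\bep}{b^{\epsilon}}
\newcommand{\cep}{c^{\epsilon}}
\newcommand{\Fep}{F^{\epsilon}}
\newcommand{\At}{\tilde{A}}
\newcommand{\bt}{\tilde{b}}
\newcommand{\ct}{\tilde{c}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}

\title{A short proof of the order conditions\\ for perturbed Runge--Kutta methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perturbed Runge--Kutta method replaces some evaluations of the right hand side by cheaper ones with an error of size $\ep$. Using additive B-series, Grant gave conditions for such a method to have global error $O(\dt^p)+O(\ep\dt^m)$. We prove this estimate, for all $p$ and $m$, without computing any series. We use only that the expressions in the order conditions are closed under multiplication, so that their span is preserved by Taylor polynomials. The right hand side is assumed smooth with bounded derivatives, and the time-step small. For smooth perturbations we obtain exactly Grant's conditions. His conditions with absolute values, listed for $m\le3$, are sufficient for Lipschitz perturbations, but examples show that they are not sufficient for chopping. For perturbations that are only bounded the same proof gives replacement conditions, which are also necessary if the stage errors may be chosen independently.
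\end{abstract}

\section{Introduction}
Let
\[ u_t=F(u), \qquad u(t)\in\R^d, \]
be a system of ordinary differential equations, and let $\Fep=F+\ep\tau$, with $0<\ep\le1$, be an inexpensive approximation of $F$. An $s$-stage method that applies coefficients $A,b$ to $F$ and coefficients $\Aep,\bep$ to $\Fep$ takes the form
\begin{subequations}\label{method}
\begin{align}
y&=u^ne+\dt\,\At F(y)+\ep\dt\,\Aep\tau(y),\label{stages}\\
u^{n+1}&=u^n+\dt\,\bt F(y)+\ep\dt\,\bep\tau(y).
\end{align}
\end{subequations}
Here $\At=A+\Aep$, $\bt=b+\bep$, $e$ is the vector of ones, and $F$ and $\tau$ act on each of the stages $y=(y_1,\dots,y_s)$. We put $\ct=\At e$ and $\cep=\Aep e$.

The main result of Grant \cite{Grant} is that the error in one step splits into a scheme error and a perturbation error, and that two lists of conditions on the coefficients give
\begin{equation}\label{claim}
E_{sch}=O(\dt^{p+1}),\qquad E_{per}=O(\ep\dt^{m+1}),\qquad Error=O(\dt^p)+O(\ep\dt^m),
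\end{equation}
where $Error$ is the global error. The conditions are listed there for $p\le4$ and $m\le3$, in one version for smooth $\tau$ and in another, with absolute values, intended for chopping. They are read off from the B-series of an additive method \cite{AMS}. Burnett, Gottlieb and Grant \cite{BGG} use the same expansion, with stricter conditions in the non-smooth case. Driscoll et al.\ \cite{Stable,Smooth} prove stability bounds for contractive problems, and take their order conditions from \cite{Grant}.

The simplest derivation of the underlying series that we know is Bornemann's proof \cite{Bornemann} of Butcher's theorem \cite{Butcher63}; other routes are given in \cite{Albrecht,HSH}. It expands the exact and numerical solutions separately in elementary differentials, keeps track of their combinatorial coefficients, and compares the results. To reach \eqref{claim} in this way one must do so for two vector fields, and then show that the remainder in $E_{per}$ contains a factor $\ep$. If $\tau$ is not differentiable, the series is not available.

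Our purpose is to remove these computations. We show that the stage derivatives are close to \emph{some} combination of the expressions that the order conditions annihilate, and we never find the coefficients. The proof needs only Taylor's theorem and the contraction principle. It does not assume the classical order conditions to be sufficient, and it treats smooth and non-smooth perturbations together.

Several ingredients are borrowed. Viewing the exact solution as a Runge--Kutta method with a continuum of stages is due to Butcher \cite{Butcher72}. Our weights are the usual elementary weights, whose algebras were studied by Khashin \cite{Khashin}. Gaining one order at each pass through the stage equation is the induction of \cite{Bornemann}. Subtracting the unperturbed stages, and treating stage errors as arbitrary data, are standard in the study of error propagation \cite{Spijker,KLP,BGG,Stable}.

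Section \ref{sec:example} shows the idea on the implicit midpoint rule. Section \ref{sec:framework} contains the theorem, its proof, and the explicit conditions for smooth, Lipschitz and bounded $\tau$. Section \ref{sec:methods} turns to mixed precision methods. There we also show that one part of the claim in \cite{Grant} is false as printed: for chopping, the conditions with absolute values do not imply \eqref{claim}. That part is therefore proved here in corrected form.

\section{Motivating example: the implicit midpoint rule}\label{sec:example}
The mixed precision midpoint rule of \cite{Grant} is
\[ y=u^n+\tfrac12\dt\,\Fep(y),\qquad u^{n+1}=u^n+\dt\,F(y). \]
Let $z=u^n+\frac12\dt\,F(z)$ be the unperturbed stage, and $U$ the exact solution with $U(0)=u^n$. The error in one step is
\[
\underbrace{\dt\Big(F(z)-\int_0^1F(U(\theta\dt))\,d\theta\Big)}_{scheme}
+\underbrace{\dt\big(F(y)-F(z)\big)}_{perturbation}.
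\]
For suitable bounded vectors $\alpha$ and $\beta$,
\[ F(z)=\alpha+\tfrac12\dt\,\beta+O(\dt^2),\qquad F(U(\theta\dt))=\alpha+\theta\dt\,\beta+O(\dt^2). \]
Since $\int_0^1\theta\,d\theta=\frac12$, the scheme error is $O(\dt^3)$. The values of $\alpha$ and $\beta$ play no role. It matters only that they are the same in both formulas, and this will be automatic once $z$ and $U$ are regarded as two parts of one function.

For the other term, subtracting the stage equations gives
\[ y-z=\tfrac12\dt\big(F(y)-F(z)\big)+\tfrac12\ep\dt\,\tau(y). \]
Thus $y-z=O(\ep\dt)$, and the perturbation error is $O(\ep\dt^2)$. Because we subtracted before expanding, the factor $\ep$ is present from the start.

\section{A general framework for the error analysis}\label{sec:framework}
We assume that $F$ and its derivatives of every order are bounded on $\R^d$, as in \cite{Grant}. (If $F$ is smooth but unbounded, a cutoff extends the results to all computations whose steps and stages stay in a fixed ball.) We take $\dt\le1$ sufficiently small, depending only on $F$ and the method. The constants in $O(\cdot)$ are independent of $\dt$, $\ep$ and $u^n$. They do depend on the bounds for $F$ and $\tau$, so no uniformity in stiffness is claimed.

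By the contraction principle, the unperturbed equation $z=u^ne+\dt\,\At F(z)$ has a unique solution. With $U$ as above, define
\[
\Psi(u^n)=u^n+\dt\,\bt F(z),\qquad E_{sch}=\Psi(u^n)-U(\dt),\qquad E_{per}=u^{n+1}-\Psi(u^n).
\]
Throughout, $y$ is any solution of \eqref{stages}. One exists if the method is explicit, or if $\tau$ is Lipschitz and $\dt$ is small; otherwise its existence is an assumption.

\subsection{Consistency and perturbation conditions}\label{sec:conditions}
We work with continuous functions on the disjoint union $X=\{1,\dots,s\}\sqcup[0,1]$, multiplied pointwise. The constant function $1$ is again called $e$. The coefficients of the method act on the values at the stages $1,\dots,s$, and $\Aep f$ is extended by zero on $[0,1]$. Set
\[
(Kf)_i=(\At f)_i,\qquad (Kf)(\theta)=\int_0^\theta f,\qquad \ell f=\bt f-\int_0^1f .
\]
A \emph{weight} is an expression obtained by finitely many uses of the following rules:
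\begin{itemize}
\item $e$ is a weight of degree $0$;
\item if $v,w$ are weights, so are $v\cdot w$, of degree $\deg v+\deg w$, and $Kw$, of degree $\deg w+1$;
\item if $x$ is a \emph{source}, then $\Aep x$ is a weight of degree $\deg x+1$.
\end{itemize}
A weight is \emph{plain} if it does not contain $\Aep$, and \emph{marked} otherwise. The sources describe what is known about $\tau$, and there are two scenarios.
\begin{itemize}
\item[(S)] \emph{Smooth.} The function $\tau$ and its derivatives of every order are bounded, uniformly in $\ep$. The sources are the weights themselves.
\item[(R)] \emph{Rough.} The sources are a fixed finite list of vectors $x\in\R^s$, with assigned integer degrees $\deg x\ge0$, such that at every step $\tau(y)=\sum_x\dt^{\deg x}\alpha_x\,x$ for some vectors $\alpha_x=O(1)$ in $\R^d$.
\end{itemize}
Every bounded $\tau$ satisfies (R), with the unit vectors $e_1,\dots,e_s$ as sources of degree $0$.

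\begin{theorem}\label{main}
Let $F$ and all its derivatives be bounded, let $\tau$ satisfy {\rm(S)} or {\rm(R)}, and let $p\ge1$, $m\ge0$. Suppose that, for weights $w$ and sources $x$,
\begin{align}
&\ell w=0\ \text{ if $w$ is plain and $\deg w<p$},\label{OC}\\
&\bt w=0\ \text{ if $w$ is marked and $\deg w<m$},\qquad \bep x=0\ \text{ if $\deg x<m$}.\label{PC}
\end{align}
Then, for sufficiently small $\dt$, every solution of \eqref{method} has $E_{sch}=O(\dt^{p+1})$ and $E_{per}=O(\ep\dt^{m+1})$. If $u^0=u(0)$ and $T$ is fixed, then
\[ u^n-u(n\dt)=O(\dt^p)+O(\ep\dt^m)\qquad\text{for } n\dt\le T. \]
\end{theorem}

\subsection{Proof of the theorem}\label{sec:proof}
\noindent{\bf Closure properties.}
For a weight or source $w$ that contains $\Aep$ exactly $\nu$ times, write $\hat w=\ep^\nu\dt^{\deg w}w$. (The listed sources in (R) have $\nu=0$.) For $N\ge0$, let $\cP_N$ and $\cM_N$ consist of the functions on $X$ of the form
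\[
\sum_{w\text{ plain}}\alpha_w\hat w+O(\dt^N)\qquad\text{and}\qquad
\sum_{w\text{ marked}}\alpha_w\hat w+O(\ep\dt^N),
\]
respectively, and put $\cW_N=\cP_N+\cM_N$. Each sum runs over a finite set of weights that does not depend on $\dt,\ep,u^n,y$. The numbers $\alpha_w$ may depend on these in any way, provided they are $O(1)$. Terms of degree at least $N$ can be absorbed in the remainder. For vector and matrix valued functions, membership is meant entrywise. Three properties hold.
\begin{itemize}
\item[(a)] $\cP_N$ and $\cW_N$ contain the bounded constants and are closed under sums and products, and $\cW_N\cdot\cM_N\subset\cM_N$. Indeed, $\hat v\cdot\hat w=\widehat{v\cdot w}$, a product with a marked factor is marked, and $\hat w=O(\ep)$ for marked $w$.
\item[(b)] $\dt\,K$ maps $\cP_N$ into $\cP_{N+1}$ and $\cM_N$ into $\cM_{N+1}$, since $\dt\,K\hat w=\widehat{Kw}$.
\item[(c)] Let $G$ and all its derivatives be bounded, and let $a$ be constant on $X$. If $f=O(\dt)$ lies in $\cP_N$, or in $\cW_N$, then so does $G(a+f)$. Indeed, by Taylor's theorem $G(a+f)$ is, up to $O(\dt^N)$, a polynomial in the entries of $f$ with bounded coefficients, and (a) applies.
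\end{itemize}

\noindent{\bf The scheme error.}
Let $Z$ equal $z$ on the stages and $U(\theta\dt)$ at $\theta\in[0,1]$. Then
\[ Z-u^n=\dt\,KF(Z)=O(\dt),\qquad E_{sch}=\dt\,\ell F(Z). \]
Being bounded, $F(Z)$ lies in $\cP_0$. If $F(Z)\in\cP_N$, then $Z-u^n\in\cP_{N+1}$ by (b), and so $F(Z)\in\cP_{N+1}$ by (c). Hence $F(Z)$ and $Z-u^n$ lie in every $\cP_N$. Taking $N=p$ and using \eqref{OC}, we get $E_{sch}=O(\dt^{p+1})$.

\medskip
\noindent{\bf The perturbation error.}
Let $\delta$ equal $y-z$ on the stages and $0$ on $[0,1]$. Then $F(Z+\delta)-F(Z)=J\delta$, where $J=\int_0^1F'(Z+r\delta)\,dr$. Subtracting the unperturbed method from \eqref{method} gives
\begin{equation}\label{difference}
\delta=\dt\,K(J\delta)+\ep\dt\,\Aep\tau(y),\qquad
E_{per}=\dt\,\bt(J\delta)+\ep\dt\,\bep\tau(y).
\end{equation}
Since $J$ and $\tau(y)$ are bounded, the first equation gives $\delta=O(\ep\dt)$ for small $\dt$. In particular $\delta\in\cM_0$. Suppose that $\delta\in\cM_N$. Then
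\begin{equation}\label{step}
J\delta\in\cM_N,\qquad \tau(y)=\sum_{x\text{ source}}\alpha_x\hat x+O(\dt^N)\quad\text{on the stages},
\end{equation}
with a finite sum and bounded $\alpha_x$. For the first assertion, $J$ is a smooth function of $(Z,\delta)$, so $J\in\cW_N$ by (c), and (a) applies. The second is (c) for $\tau(Z+\delta)$ in scenario (S), and is the hypothesis in scenario (R).

Insert \eqref{step} into the first equation of \eqref{difference}. By (b), and because $\ep\dt\,\Aep\hat x=\widehat{\Aep x}$ with $\Aep x$ marked, we obtain $\delta\in\cM_{N+1}$. So \eqref{step} holds for all $N$. Taking $N=m$ in the second equation of \eqref{difference} and using \eqref{PC}, we get $E_{per}=O(\ep\dt^{m+1})$.

\medskip
\noindent{\bf The global error.}
For small $\dt$ the stages $z$ are Lipschitz in $u^n$ with constant $2$, so $\Psi$ has Lipschitz constant $1+C\dt$. Use the bound on $E_{per}$ at $u^n$ and the bound on $E_{sch}$ at $u(n\dt)$. The errors $\eta_n=\|u^n-u(n\dt)\|$ then satisfy
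\[ \eta_{n+1}\le(1+C\dt)\eta_n+C\dt\,(\dt^p+\ep\dt^m),\qquad\eta_0=0. \]
Therefore $\eta_n\le(\exp(CT)-1)(\dt^p+\ep\dt^m)$. \qed

\medskip
It remains to write out \eqref{OC} and \eqref{PC} at low orders and compare them with \cite{Grant}.

\subsection{The conditions when $\tau$ is smooth}
Apart from trivial factors $e$, the plain weights of degree at most three are
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|c|c|cc|cccc}\hline
\text{degree}&0&1&2&2&3&3&3&3\\ \hline
\text{on the stages}&e&\ct&\ct\cdot\ct&\At\ct&\ct\cdot\ct\cdot\ct&\ct\cdot\At\ct&\At(\ct\cdot\ct)&\At\At\ct\\
\text{on }[0,1]&1&\theta&\theta^2&\theta^2/2&\theta^3&\theta^3/2&\theta^3/3&\theta^3/6\\
\text{integral}&1&1/2&1/3&1/6&1/4&1/8&1/12&1/24\\ \hline
\end{array}
\]
Condition \eqref{OC} says that $\bt$ times each stage vector equals the integral below it. These are the consistency conditions of \cite{Grant} for $p\le4$.

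In scenario (S), the only marked weight of degree one is $\cep$. Those of degree two have stage values
\begin{equation}\label{five}
\At\cep,\qquad\Aep\ct,\qquad\Aep\cep,\qquad\ct\cdot\cep,\qquad\cep\cdot\cep .
\end{equation}
So for $m\le3$, condition \eqref{PC} reads
\[
\begin{array}{ll}
m\ge1:&\bep e=0;\\[2pt]
m\ge2:&\bep\ct=\bep\cep=\bt\cep=0;\\[2pt]
m\ge3:&\bep\At\ct=\bep(\ct\cdot\ct)=0,\quad\text{and}\quad\bep w=\bt w=0\ \text{ for each $w$ in \eqref{five}}.
\end{array}
\]
These are exactly the sixteen conditions of \cite[(3.6)]{Grant}, so Theorem \ref{main} contains the smooth case of Grant's result.

\subsection{The conditions when $\tau$ is Lipschitz}
Take absolute values entrywise, and put $g=|\ct|+|\cep|$ and $B=|\At|+|\Aep|$. After nonnegative terms are combined, the conditions of \cite[(3.5)]{Grant} become
\begin{equation}\label{abs}
\begin{array}{ll}
m\ge1:&\bep e=0;\\[2pt]
m\ge2:&|\bep|g=0,\quad\bt\cep=0;\\[2pt]
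m\ge3:&|\bep|Bg=0,\quad|\bt||\Aep|g=0,\quad\bt\At\cep=\bt(\ct\cdot\cep)=\bt(\cep\cdot\cep)=0.
\end{array}
\end{equation}
(Three further conditions printed there follow from $|\bep|g=0$.)

\begin{corollary}\label{lipschitz}
Let $F$ be as in Theorem \ref{main}, let $\tau$ be bounded and Lipschitz uniformly in $\ep$, and let $m\le3$. Then \eqref{OC} and \eqref{abs} imply \eqref{claim} for small $\dt$.
\end{corollary}

\begin{proof}
Put $q_j=1$ if $g_j\ne0$, $q_j=2$ if $g_j=0$ and $(Bg)_j\ne0$, and $q_j=3$ otherwise. Every stage is $u^n+O(\dt)$, and \eqref{stages} gives
\[ y_j-u^n=\dt\,\ct_jF(u^n)+\ep\dt\,\cep_j\tau(u^n)+O\Big(\dt\sum_kB_{jk}\|y_k-u^n\|\Big). \]
Using this twice shows that $y_j-u^n=O(\dt^{q_j})$. Since $\tau(y)=\tau(u^n)e+\sum_j(\tau(y_j)-\tau(u^n))e_j$, scenario (R) holds with the sources $e$, of degree $0$, and $e_j$, of degree $q_j$. The marked weight of degree one is $\cep$. Those of degree two are $\At\cep$, $\ct\cdot\cep$, $\cep\cdot\cep$, and $\Aep e_j$ for $g_j\neq0$. Hence \eqref{abs} implies \eqref{PC}.
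\end{proof}

\subsection{The conditions when $\tau$ is only bounded}\label{sec:bounded}
This is the case of rounding errors. The sources are the unit vectors, of degree $0$, so the marked weights of degree one are the columns $a_j=\Aep e_j$. For $m\le3$, condition \eqref{PC} reads
\begin{equation}\label{bounded}
\begin{array}{ll}
m\ge1:&\bep=0;\\[2pt]
m\ge2:&\bt\Aep=0;\\[2pt]
m\ge3:&\bt\At\Aep=0,\quad\bt(\ct\cdot a_j)=\bt(a_j\cdot a_k)=0\ \text{ for all } j,k.
\end{array}
\end{equation}
Here the proof of Theorem \ref{main} allows the stage errors $\tau(y_j)$ to be arbitrary bounded vectors. In that generality the conditions cannot be weakened. We show this with the triangular systems used to prove that Butcher's conditions are necessary; see \cite[Section II.2]{HNW}.

\begin{proposition}\label{necessary}
If $E_{per}=O(\ep\dt^{m+1})$ for every $d$, every $F$ as in Theorem \ref{main}, and arbitrary bounded stage errors, then \eqref{PC} holds with the unit vectors as sources of degree $0$.
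\end{proposition}

\begin{proof}
Take $u^n=0$ and $\ep=1$. For each weight $w$ we build a polynomial system, stage errors, and a monomial $Q$ such that $Q(y)=\dt^{\deg w}w$ on the stages, and $Q(z)=0$ if $w$ is marked. For $e$, take $Q=1$. For $\Aep e_j$, let $Q$ be a single variable with right hand side $0$ and stage errors $e_j$. For a product, place the two systems side by side and multiply the monomials. For $Kw$, append an error-free variable with right hand side $Q$, and let it be the new monomial. All stages are $O(\dt)$, so a cutoff makes $F$ admissible without changing them.

Now let $w$ be marked, and append one more error-free variable with right hand side $Q$. Its component of $E_{per}$ is $\dt^{\deg w+1}\bt w$, so $\bt w=0$ if $\deg w<m$. The system built for $\Aep e_j$ has $E_{per}=\dt\,\bep_j$, so $\bep=0$ if $m\ge1$.
\end{proof}

\section{Mixed precision Runge--Kutta methods}\label{sec:methods}
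In this section $\tau$ is only assumed bounded, and the sources are those of Section \ref{sec:bounded}.

\subsection{Corrections to known methods}
A convenient sufficient condition for \eqref{PC} is
\begin{equation}\label{paths}
\bep=0,\qquad|\bt|\,|\At|^k|\Aep|=0\quad\text{for }0\le k\le m-2.
\end{equation}
Indeed, by induction on the rules for weights, a marked weight $w$ can be nonzero at stage $i$ only if row $i$ of $|\At|^k|\Aep|$ is nonzero for some $k<\deg w$. For $m\le3$, \eqref{paths} is equivalent to the non-smooth conditions of \cite{BGG}, provided that $|\cep|$ is read there as $|\Aep|e$.

In the corrected methods of \cite{Grant}, each implicit stage is first solved with $\Fep$, which we call level $0$. It is then recomputed explicitly with $F$ at levels $1,\dots,m-1$, and only the last level is used by later stages and by the update. The nonzero rows of $\Aep$ belong to level $0$, and a stage of level $k$ uses only stages of level at least $k-1$. So \eqref{paths} holds. Each plain weight has the same value at all levels of a stage, so \eqref{OC} is inherited from the original method. Thus $m-1$ corrections give \eqref{claim} for every bounded $\tau$, including chopping.

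Method 4s3pA of \cite{Grant} has $\bep=0$ and $\bt=(0,\frac12,0,\frac12)$, and the second and fourth rows of its $\Aep$ vanish. It therefore satisfies \eqref{bounded} for $m=2$. It fails for $m=3$, because the third entry of $\bt\At\Aep$ is $\frac12A_{43}\Aep_{33}\ne0$. This agrees with the perturbation order two reported for this method in \cite{BGG}.

\subsection{Methods that satisfy the conditions with absolute values but lose an order}
The Lipschitz hypothesis in Corollary \ref{lipschitz} cannot be dropped.

\begin{proposition}
For each $m\in\{1,2,3\}$ there is an explicit method that satisfies \eqref{OC} with $p=4$ and \eqref{abs}, but for which the bounds on $E_{per}$ and $Error$ in \eqref{claim}, with constants independent of $\ep$, fail on an affine problem with $\Fep$ obtained by chopping.
\end{proposition}

\begin{proof}
Write the classical fourth order method with its third stage repeated:
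\[
\At_{21}=\At_{32}=\At_{42}=\tfrac12,\qquad\At_{54}=1,\qquad\bt=(\tfrac16,\tfrac13,\tfrac13,0,\tfrac16),
\]
with all other entries zero. Let $\rho=(1,-1,0,0,0)$. Use $\rho$ as $\bep$ if $m=1$, as the third row of $\Aep$ if $m=2$, and as the fourth row of $\Aep$ if $m=3$. All other entries of $\bep$ and $\Aep$ are zero. Then $\bep e=0$ and $\cep=0$. Moreover $\bep=0$ for $m\ge2$, and $|\bt||\Aep|=0$ for $m=3$. So \eqref{abs} holds.

Take $F(u)=(1,u_1,u_2,u_3)$, $u(0)=(1,1,1,1)$ and $T=\frac12$. Let $\ep=\dt$ be a negative power of $2$, and let $\Fep=\ep\lfloor F/\ep\rfloor$ componentwise. On $[1,2)$, where the exact solution stays, this is binary floating point chopping. The Jacobian $S=F'$ is a shift with $S^4=0$, so the unperturbed method is exact. Solving \eqref{difference} with $J=S$ gives
\[
E_{per}=\ep\sum_{k=0}^3\dt^{k+1}S^k\big(r_k\tau(y)\big),\qquad r_0=\bep,\quad r_k=\bt\At^{k-1}\Aep\quad(k\ge1).
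\]
Here $r_k=0$ for $k<m-1$, and $r_{m-1}=\kappa\rho$ with $\kappa=1,\frac13,\frac16$ for $m=1,2,3$.

The first component of $\tau$ vanishes, so the first component of $y_j$ is $1+(n+\ct_j)\ep$. The second component of $\tau(y_j)$ is therefore $0$ for $j=1$ and $-\frac12$ for $j=2$. It follows that at every step the first $m$ components of $E_{per}$ vanish, and component $m+1$ equals $\frac12\kappa\ep\dt^m$. This is not $O(\ep\dt^{m+1})$.

Errors are propagated by the unit lower triangular matrix $\exp(\dt S)$, so these contributions add. After $1/(2\dt)$ steps, component $m+1$ of the global error is $\frac14\kappa\dt^m$, whereas \eqref{claim} would make it $O(\dt^{m+1})$.
\end{proof}

\section{Conclusions}
For a smooth right hand side and small time-steps, the estimate $O(\dt^p)+O(\ep\dt^m)$ follows from three closure properties and two short inductions. The regularity of the perturbation enters only through the choice of sources. Smooth perturbations give Grant's conditions and their extension to every order. Lipschitz perturbations are covered by his conditions with absolute values. For perturbations that are only bounded, such as chopping, those conditions are not enough, and the conditions of Section \ref{sec:bounded} take their place. Our constants depend on the derivatives of $F$; for the behavior of these methods on stiff problems with large time-steps, see \cite{BGG,Stable,Smooth}.

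\end{document}
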